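# Kalman's Question on the Positive Degree: Algebraic Criteria Need Exponential Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1972 Kalman asked whether the positive degree of a partial covariance sequence can be found from a matrix criterion, as the algebraic degree is found from a Hankel rank. We determine how complicated an algebraic criterion must be, for real scalar Carathéodory interpolation with $n+1$ conditions at any fixed nodes. For $n\ge12$ and $n/2\le d<n$, the least degree of polynomials whose signs decide whether the positive degree is at most $d$ is $(2n/m)^{\Theta(m)}$, where $m=2d-n+1$. For $n\ge3$, if the ranks and inertias of finitely many $N\times N$ matrices with rational entries of degree $\delta$ decide whether the positive degree is less than $n$, then $N^2\delta\ge3^{\lfloor(n+1)/4\rfloor}$. Also for $n\ge3$, no symmetric matrix with analytic entries, of any size, has the positive degree as its number of positive eigenvalues. The lower bounds are unconditional and hold in every neighborhood of white noise.

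## I. Introduction

Low-order analytic interpolants are sought in spectral estimation, system identification, circuit synthesis and robust control. We consider the real scalar problem. Let $\omega$ be a real monic polynomial of degree $n+1$ with all its zeros in the open unit disc $\mathbb D$, and with $\omega(0)=0$. At each zero $z_j$, of multiplicity $n_j$, prescribe
$$
f^{(i)}(z_j)/i!=w_{ji},\qquad 0\le i<n_j, \tag{1}
$$
where the data are self-conjugate and normalized by $f(0)=\frac12$. An *interpolant* is a real rational function that satisfies (1) and is analytic with positive real part in the closed disc. The least degree $p$ of an interpolant is the *positive degree* of the data. If the Pick matrix is positive definite, then $p\le n$. For $\omega=z^{n+1}$ the data form a partial covariance sequence, and $p$ is the least order of a shaping filter that reproduces it.

The search for interpolants of minimal degree goes back to Youla and Saito [1] and Kalman [2]. Those of degree at most $n$ are completely parameterized by their spectral zeros [3]–[5]. For each Schur polynomial $\sigma$ of spectral zeros, the Covariance Extension Equation (CEE) has a solution $P(\sigma)$ whose rank is the degree of the interpolant. This was shown by Byrnes and Lindquist [6] for covariance data and by Cui and Lindquist [7] for the data (1). Hence
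$$
p=\min_\sigma\operatorname{rank}P(\sigma). \tag{2}
$$
Without positivity, the minimal degree is obtained from Hankel ranks with no search over parameters. As reported in [7], [8], Kalman asked in 1972 for a similar criterion for $p$.

For covariance data, every integer between $n/2$ and $n$ is the positive degree on an open set [6]. On this evidence it is suggested in [7] that (2) cannot be improved. That result excludes the rank of a fixed analytic matrix, which is constant almost everywhere. However, it does not exclude tests of definiteness or inertia, such as those of Pick, Hermite and Schur–Cohn, which do distinguish between open sets.

In this paper we settle the question for all such tests with rational entries. For $n/2\le d<n$, set
$$
m:=2d-n+1,\qquad \kappa:=(2n/m)^m. \tag{3}
$$
We prove, for $n\ge12$ and every $\omega$, that polynomials whose signs decide whether $p\le d$ must have degree at least $\kappa^{1/64}$, however many are used, and that degree $\kappa^{O(1)}$ suffices. Thus criteria of polynomial degree exist precisely when $d-n/2$ stays bounded. Merely deciding whether any reduction below $n$ is possible takes exponential degree. It follows that a criterion of the type (2), with matrices of polynomial size and degree, must search over at least a constant times $n/\log n$ parameters. For $n\ge 3$ we also show that $p$ is not the number of positive eigenvalues of any analytic symmetric matrix.

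The lower bounds come from the hypersurfaces across which $p$ jumps. Degrees of boundaries have been used to bound matrix sizes in semidefinite programming [9]. The closest analogue of our problem is the real rank of binary forms, which also has many typical values [10], and whose boundaries were described in [11], [12]. There, however, a generic form has maximal rank exactly when all its roots are real [13], so one small Hermite matrix decides the top case. Ghane and Hassibi [14] have shown that scalar $H^\infty$ rational approximation is NP-hard. That is a different problem, and our bounds use no complexity hypothesis.

In Section II we put the problem in Hankel form and define criteria. Section III derives lower bounds from data close to white noise, and Section IV constructs a criterion. The main theorems are collected in Section V, and Section VI contains concluding remarks. Two counting arguments are deferred to the appendix.

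## II. Preliminaries on the Positive Degree

We write $\mathbb T$ for the unit circle, $\mathbb R_d[z]$ for the real polynomials of degree at most $d$, and $Q_i$ for the $i$th Taylor coefficient of $Q$, with $Q_i=0$ for $i<0$. Throughout, $k:=n-d$.

### A. A Hankel formulation

The transformation $s=(f-\frac12)/(f+\frac12)$ preserves degree and turns positivity into $|s|<1$. The data (1) determine the Hermite interpolation polynomial $u(z)=u_1z+\dots+u_nz^n$ of $s$, whose coefficients are the parameters $u$ of CEE [7]. Expand
$$
u(z)/\omega(z)=\lambda_0z^{-1}+\lambda_1z^{-2}+\cdots
$$
about infinity. The map from $u$ to $\lambda=(\lambda_0,\dots,\lambda_{n-1})$ is linear, triangular and invertible. We use $\lambda\in\mathbb R^n$ as analytic coordinates for the data and write $\lambda(Q):=\sum_i\lambda_iQ_i$. White noise, $f\equiv\frac12$, corresponds to $\lambda=0$. Near this point $s=u$ gives an interpolant, so $p\le n$.

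**Lemma 1.** *Let $0\le d<n$. For $q\in\mathbb R_d[z]$, let $g$ be the remainder of $uq$ modulo $\omega$. Then $p\le d$ if and only if some such $q$ satisfies*
$$
\lambda(z^iq)=0,\qquad i=0,\dots,k-1, \tag{4}
$$
$$
|g(z)|<|q(z)|,\qquad |z|\le1. \tag{5}
$$
*Moreover, if (4) holds and $q=(z-\zeta)\tilde q$, then*
$$
\zeta^kg(\zeta)=-\omega(\zeta)\,\lambda(z^k\tilde q). \tag{6}
$$

*Proof.* An interpolant of degree at most $d$ corresponds to $s=g/q$, where $g,q\in\mathbb R_d[z]$ satisfy (5) and $g\equiv uq\pmod\omega$. The remainder satisfies $g/\omega=\sum_{i\ge0}\lambda(z^iq)z^{-i-1}$, so it has degree at most $d$ exactly when (4) holds.

Let $\tilde g$ be the remainder of $u\tilde q$. Its coefficient of $z^n$ is $\lambda(\tilde q)$, so $g=(z-\zeta)\tilde g-\lambda(\tilde q)\omega$. By (4), $\lambda(z^{i+1}\tilde q)=\zeta\lambda(z^i\tilde q)$ for $i<k$. This gives (6). ∎

The coefficient matrix of (4) is a $k\times(d+1)$ Hankel matrix. When it has rank $k$ we say that (4) has *full rank*. Its solution space then has dimension $m$ and varies continuously with $\lambda$.

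### B. Criteria

Kalman's question does not come with a formal definition, so we adopt a wide one.

A *criterion of degree $D$* for $p\le d$ is a finite family of real polynomials in $\lambda$, of degree at most $D$, whose signs determine for all data whether $p\le d$.

For lower bounds we ask much less. A *local criterion of order $\mu$* is a finite family of nonzero real-analytic functions on a ball about $\lambda=0$, each vanishing at the origin to order at most $\mu$, whose signs determine whether $p\le d$ for almost all $\lambda$ in the ball.

A nonzero polynomial of degree $D$ vanishes to order at most $D$, and the order of vanishing does not depend on the analytic coordinates used. A lower bound on $\mu$ therefore applies equally to polynomials in the interpolation values, the covariances, the Schur parameters or the CEE parameters.

We say that a family of functions *separates* two sets if no vector of nonzero signs is taken on both. Let $\mathcal X_d$ and $\mathcal Y_d$ be the interiors of $\{p\le d\}$ and $\{p>d\}$.

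**Lemma 2.**

*(i) A local criterion separates $\mathcal X_d$ from $\mathcal Y_d$ within its ball.*

*(ii) If finitely many continuous functions separate $X$ from $Y$, their product vanishes on $\overline X\cap\overline Y$.*

*(iii) Let finitely many functions $G_i$ separate $X$ from $Y$, and suppose that for each $\theta$*
$$
G_i(\lambda(\varepsilon,\theta))=\varepsilon^{N_i}\big(H_i(\theta)+O(\varepsilon)\big).
$$
*Then the $H_i$ separate the set of $\theta$ such that $\lambda(\varepsilon,\theta)\in X$ for all small $\varepsilon>0$ from the corresponding set for $Y$.*

*Proof.* Nonzero signs are locally constant, which gives (i) and (ii). If $H_i(\theta)\ne0$, it has the sign of $G_i(\lambda(\varepsilon,\theta))$ for small $\varepsilon>0$, which gives (iii). ∎

We shall also use quantifier elimination in the following form [15]. A formula over the reals with polynomials of degree at most $D\ge2$ and one block of $r$ quantified variables is equivalent to a quantifier-free formula with polynomials of degree $D^{O(r)}$. For two blocks, of sizes $r_1$ and $r_2$, the degree is $D^{O(r_1r_2)}$. These bounds do not depend on the number of polynomials or of free variables.

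## III. Data Close to White Noise

### A. The first-order limit

To first order, positivity reduces to stability, as in the stable partial realization problem [16]. Let $\mathcal X_d^0$ be the set of $\lambda$ for which (4) has full rank and has a solution without zeros in $\overline{\mathbb D}$. Let $\mathcal Y_d^0$ be the set of $\lambda$ for which every solution of (4) has a zero in $\mathbb D$.

**Lemma 3.** *The sets $\mathcal X_d^0$ and $\mathcal Y_d^0$ are open. If $\lambda$ belongs to $\mathcal X_d^0$ or $\mathcal Y_d^0$, then $\varepsilon\lambda$ belongs to $\mathcal X_d$ or $\mathcal Y_d$, respectively, for all small $\varepsilon>0$.*

*Proof.* Continuity of the solution space shows that $\mathcal X_d^0$ is open. It also shows that a point with $p\le d$ and full rank belongs to $\mathcal X_d$. For fixed $q$, replacing $\lambda$ by $\varepsilon\lambda$ multiplies $g$ by $\varepsilon$, so (5) eventually holds if $q$ has no zeros in $\overline{\mathbb D}$.

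The polynomials $q\in\mathbb R_d[z]$ with $q(0)=1$ and no zeros in $\mathbb D$ form a compact set. Hence $\mathcal Y_d^0$ is an open cone, and $p>d$ on it. ∎

### B. Data that force the poles to the circle

For the rest of this section let $n/2\le d<n$, and set
$$
h:=\lfloor d/2\rfloor,\qquad \iota:=d-2h,\qquad t:=h-k+1.
$$
Choose integers $j\ge j'\ge0$ with $j+j'=k-1$. For a real polynomial $a=1+a_1z+\dots+a_jz^j$, define $\lambda^a\in\mathbb R^n$ by
$$
\lambda^a(Q):=\big(Q/a\big)_j-\big(z^{n-1}Q(1/z)/a\big)_{j'},\qquad Q\in\mathbb R_{n-1}[z]. \tag{7}
$$
This vector is polynomial in $a$ and affine in $a_j$. With $q_*(z):=z^dq(1/z)$ we have
$$
\lambda^a(z^iq)=(q/a)_{j-i}-(q_*/a)_{i-j}. \tag{8}
$$
For $\lambda=\lambda^a$, the equations (4) therefore read
$$
q\equiv q_0a\pmod{z^{j+1}},\qquad q_d=q_0,\qquad q_*\equiv q_da\pmod{z^{j'+1}}. \tag{9}
$$
They have full rank, since $j+j'<d$.

If a solution of (9) has no zeros in $\mathbb D$, then $q_d=q_0$ forces all its zeros onto $\mathbb T$. A real polynomial $A$ of degree $d$ with $A_0=A_d=1$ and all zeros on $\mathbb T$ satisfies $A_*=A$. These polynomials are exactly those of the form
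$$
A(z)=(1+z)^\iota z^hC(x),\qquad x=z+1/z, \tag{10}
$$
where $C$ is monic of degree $h$ with all its zeros in $[-2,2]$. For $l\le h$, the vectors $(A_1,\dots,A_l)$ and $(C_{h-1},\dots,C_{h-l})$ are related by an invertible triangular affine map.

### C. Degrees close to $n$

For $d=n-1$ the first-order limit sees only hyperplanes, so we go to second order. Assume $t\ge1$, take $j=k-1$ and $j'=0$, and consider
$$
\lambda=\varepsilon\lambda^a+\varepsilon^2v,\qquad v\in\mathbb R^n. \tag{11}
$$
Let $\mathcal A(a)$ be the set of polynomials (10) that have simple zeros and satisfy $A\equiv a\pmod{z^k}$. Define
$$
F(A):=\sum_{A(\zeta)=0}\frac{|\omega(\zeta)|}{|A'(\zeta)|},\qquad
V(a,v):=\inf_{A\in\mathcal A(a)}\big\{F(A)+v(z^{k-1}A)\big\}. \tag{12}
$$
Since $F\to\infty$ when zeros collide, the infimum is attained whenever $\mathcal A(a)$ is nonempty. This is the case for a nonempty open set of $a$.

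**Lemma 4.** *For all small $\varepsilon>0$, the data (11) belong to $\mathcal X_d$ if $V(a,v)<0$, and to $\mathcal Y_d$ if $V(a,v)>0$.*

*Proof.* Suppose that, as $\varepsilon\to0$, solutions $q$ of (4) converge to a polynomial $A$ of the form (10), with zeros $\zeta_1,\dots,\zeta_d$. Then $g/\varepsilon$ converges to the remainder $g^0$ determined by $\lambda^a$ and $A$. By (7), $\lambda^a(z^kA/(z-\zeta_i))=-1$, so (6) yields
$$
|g^0(\zeta_i)|=|\omega(\zeta_i)|>0. \tag{13}
$$

Assume first that (11) lies outside $\mathcal Y_d$ along a sequence $\varepsilon\to0$. After replacing $v$ by suitable $v_\varepsilon\to v$, there are solutions $q$ of (4) and (5) with $q_0=1$. They are bounded, and the last equation in (4) reads
$$
q_d=1+\varepsilon v_\varepsilon(z^{k-1}q).
$$
Their zeros lie outside $\overline{\mathbb D}$, and the product of the moduli is $1/q_d$. Along a subsequence, $q$ therefore converges to a polynomial $A\equiv a\pmod{z^k}$ of the form (10), and the zeros of $q$ have moduli $1+\varepsilon b_i+o(\varepsilon)$, where $b_i\ge0$ and
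$$
\sum_ib_i=-v(z^{k-1}A). \tag{14}
$$
Evaluate (5) at the point of $\mathbb T$ nearest to the $i$th zero, divide by $\varepsilon$, and pass to the limit. By (13), we get $|\omega(\zeta_i)|\le b_i|A'(\zeta_i)|$. Thus the zeros of $A$ are simple and $F(A)\le\sum_ib_i$. Hence $V\le0$.

Assume next that $V<0$, and let $A$ be a minimizer. Choose numbers $b_i>|\omega(\zeta_i)|/|A'(\zeta_i)|$, equal at conjugate zeros, that satisfy (14). Let $B^{(1)}$ be the derivative at $\varepsilon=0$ of
$$
\prod_i\Big(1-\frac{z}{(1+\varepsilon b_i)\zeta_i}\Big).
$$
Then $B^{(1)}_0-B^{(1)}_d=\sum_ib_i$. Since $k-1\le h$, a real polynomial $B^{(2)}=B^{(2)}_*$ with $B^{(2)}_0=0$ can have arbitrary coefficients of $z,\dots,z^{k-1}$. By (8) and (14), we can choose it so that $B=B^{(1)}+B^{(2)}$ satisfies
$$
\lambda^a(z^iB)=-v(z^iA),\qquad i=0,\dots,k-1.
$$
By full rank, (4) then has an exact solution $q=A+\varepsilon B+O(\varepsilon^2)$. The self-reciprocal perturbation $B^{(2)}$ moves the simple zeros of $A$ along $\mathbb T$. Hence the zeros of $q$ have moduli $1+\varepsilon b_i+O(\varepsilon^2)>1$.

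Suppose that $|q|\le|g|$ at points of $\mathbb T$ along a sequence $\varepsilon\to0$. Since $g=O(\varepsilon)$, a subsequence of these points converges to some $\zeta_i$. Dividing by $\varepsilon$ gives $b_i|A'(\zeta_i)|\le|\omega(\zeta_i)|$, a contradiction. So (5) holds by the maximum principle, and full rank places (11) in $\mathcal X_d$. ∎

We now continue the minimum in (12) into the complex domain. By (10), a zero $x_i$ of $C$ contributes $\sqrt{R(x_i)}/|C'(x_i)|$ to $F$, where
$$
R(x):=\frac{4\,\omega(z)\omega(1/z)}{(4-x^2)(2+x)^\iota}.
$$
This is a rational function of $x$ with a simple pole at $x=2$, so the curve $y^2=R(x)$ is irreducible. Let $\mathcal C$ be the irreducible variety of $h$-tuples of complex points $(x_i,y_i)$ on this curve, where the $x_i$ are distinct and avoid the zeros and poles of $R$. The coefficients $C_0,\dots,C_{h-1}$ of $C=\prod_i(x-x_i)$ are local coordinates on $\mathcal C$. With suitable signs of the $y_i$, the function $F$ agrees near each real point of $\mathcal A(a)$ with the regular function
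$$
F=\sum_{i=1}^h\frac{y_i}{C'(x_i)}+\iota\,\frac{(-1)^h|\omega(-1)|}{C(-2)}. \tag{15}
$$

Write $v(z^{k-1}A)=\sum_{i=0}^h\ell_iC_i$, where $C_h=1$. The $\ell_i$ are independent linear functions of $v$, and we complete them to a linear coordinate system. Let $\theta$ denote $(a,v)$ with the coordinate $\ell_h$ omitted. The vector $a$ prescribes $C_t,\dots,C_{h-1}$ and leaves $C_0,\dots,C_{t-1}$ free. Set
$$
\phi:=F+\sum_{i<h}\ell_iC_i .
$$
A *critical point for $\theta$* is a point of $\mathcal C$ with the prescribed coefficients at which $\partial\phi/\partial C_i=0$ for $i<t$. The next lemma is proved in the appendix.

**Lemma 5.** *For all $\theta$ in a nonempty open set of complex values, $\phi$ has at least $3^{\lceil t/2\rceil}$ distinct critical values.*

**Proposition 6.** *If $t\ge1$, every local criterion for $p\le d$ has order $\mu\ge3^{\lceil t/2\rceil}$.*

*Proof.* Let $G$ be a function in the criterion, with homogeneous expansion $G^{(\nu)}+G^{(\nu+1)}+\cdots$, where $G^{(\nu)}\neq0$ and $\nu\le\mu$. Substitute (11). A term of degree $l$ in $v$ coming from $G^{(i)}$ carries the factor $\varepsilon^{i+l}$. Thus the coefficient of $\varepsilon^N$ is a polynomial in $(a,v)$ of degree at most $N-\nu$ in $v$. For $N=2\nu$ its part of degree $\nu$ is $G^{(\nu)}(v)\ne0$. Consequently, the first nonzero coefficient $H$ has degree at most $\mu$ in $v$.

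By Lemmas 2 and 4, these polynomials $H(\theta,\ell_h)$ separate $\{V<0\}$ from $\{V>0\}$. Since $V=\ell_h+\min\phi$, their product $\Pi$ satisfies
$$
\Pi(\theta,-\min\phi)=0 \tag{16}
$$
on a nonempty open set of real $\theta$. The minimum is attained at a critical point.

Let $\mathcal Z$ be the set of pairs consisting of a complex $\theta$ and a critical point for it. A point of $\mathcal C$ determines $a$ and $\ell_i=-\partial F/\partial C_i$ for $i<t$, while the other coordinates of $\theta$ are free. Since $h=(k-1)+t$, the variety $\mathcal Z$ is irreducible and has the same dimension as the space of $\theta$.

By (16), the zero set of $\Pi(\theta,-\phi)$ in $\mathcal Z$ has a Zariski dense projection on that space. It is therefore all of $\mathcal Z$, and one factor $H(\theta,-\phi)$ vanishes identically on $\mathcal Z$. By Lemma 5, this factor has degree at least $3^{\lceil t/2\rceil}$ in $\ell_h$. ∎

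### D. Degrees close to $n/2$

In this range the first-order limit suffices. It leads to the power-sum map, whose image was studied by Kostov [17], and to the classical loci of polynomials with multiple roots; see [11]. We give a direct proof of the required fact in the appendix.

**Lemma 7.** *Let $1\le r\le h/3$ and $j=h-r+1$. Let $K$ be the image of $[-2,2]^h$ under the map with components $s_l=\sum_ix_i^l$, $l=1,\dots,j$. If a product of nonzero polynomials vanishes on the boundary of $K$, then one factor has degree at least $\binom{h-r}{r}$ in $s_j$.*

**Proposition 8.** *Let $r$ be a positive integer with $t<r\le\min\{h/3,(m+1)/2\}$. Then every local criterion for $p\le d$ has order $\mu\ge\binom{h-r}{r}$.*

*Proof.* Take $j=h-r+1$ and $j'=k-1-j$. Then $j'\ge0$ because $r>t$, and $j\ge j'$ because $2r\le m+1\le2h+3-k$.

Call $a$ *realizable* if $a\equiv A\pmod{z^{j+1}}$ for some $A$ of the form (10). Define $\lambda^{a,\rho}(Q):=\lambda^a(Q(\rho z))$. If $a$ is realizable, $A(z/\rho)$ solves (4) for these data, so $\lambda^{a,\rho}\in\mathcal X_d^0$ for $\rho>1$. Otherwise $\lambda^a\in\mathcal Y_d^0$ by (9), and hence $\lambda^{a,\rho}\in\mathcal Y_d^0$ for $\rho$ near $1$.

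By Lemmas 2 and 3, the lowest homogeneous parts of the functions in the criterion separate $\mathcal X_d^0$ from $\mathcal Y_d^0$. They have degree at most $\mu$. Fix a vector $v$ at which none of them vanishes. Apply Lemma 2(iii), first to $\lambda^{a,\rho}+\varepsilon v$ and then to $\rho=1+\varepsilon$. This yields nonzero polynomials in $a$ that separate the realizable $a$ from the others. They have degree at most $\mu$ in $a_j$, since $\lambda^{a,\rho}$ is affine in $a_j$.

By (10) and Newton's identities, a triangular polynomial change of coordinates, affine in the last variable, maps the realizable set onto $K$. The claim follows from Lemmas 2(ii) and 7. ∎

## IV. Construction of a Criterion

Eliminating the $m$ free parameters in (4) directly gives degree $n^{O(m)}$. To reach $\kappa^{O(1)}$ we first reduce the search to finitely many curves. We use the critical point method of [15], [18], and we treat degenerate data by a lowest-order-term device in the style of [19].

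**Proposition 9.** *For $n/2\le d<n$ there is a criterion for $p\le d$ of degree at most $\kappa^{c}$, where $c$ is an absolute constant.*

*Proof.* Note that $\kappa\ge2^m$. Also $\kappa\ge2n$, since $m\log(2n/m)$ is concave on $[1,n]$.

*Step 1: Parameters.* Suppose that $p=d'\le d$, and let $g/q$ be a solution of degree $d'$ in lowest terms. For any other solution $\hat q$ of (4) at level $d'$, with remainder $\hat g$, the polynomial $\hat gq-g\hat q$ is divisible by $\omega$ and has degree at most $2d'$. It vanishes only if $\hat q$ is a constant multiple of $q$. So the solution space at level $d'$ has dimension at most $\max\{1,2d'-n+1\}\le m$. It is contained in the solution space at level $d$.

The Hankel matrix at level $d'$ has rank at most $\min\{d',n-d'\}\le n/2$. Cramer's rule therefore provides a finite list of maps $q(\lambda,\alpha)$, linear in $\alpha\in\mathbb R^m$ and polynomial of degree at most $n/2$ in $\lambda$, with the following property. Whenever $p(\lambda)\le d$, one of the maps satisfies (4) for all $\alpha$ and (5) for some $\alpha$. It suffices to treat each map separately.

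Call $\alpha$ *good* for $\lambda$ if $q(\lambda,\alpha)$ satisfies (4) and (5). Nonzero multiples of a good vector are good. Truncating $g$ to degree $d$, write
$$
\Psi(\lambda,\alpha;x):=q(z)q(1/z)-g(z)g(1/z),\qquad x=z+1/z.
$$
This is a quadratic form in $\alpha$, of degree at most $d$ in $x$ and at most $2n$ in $\lambda$.

*Step 2: A distinguished good vector.* Fix $\lambda$ such that all $\alpha$ satisfy (4) and some $\alpha$ is good. Let $\psi$ be monic of degree $d+1$ and positive on $[-2,2]$. On the closed set of $\alpha$ such that $\Psi\ge\psi$ on $[-2,2]$, the polynomial $q$ has no zeros on $\mathbb T$. The good vectors therefore form a relatively open and closed subset, which is nonempty by scaling. Let $\alpha$ be a point of this subset nearest to a given $\gamma\in\mathbb R^m$.

By John's multiplier rule [20], a nonnegative multiple of $\alpha-\gamma$ equals a nonnegative combination of the gradients $\nabla_\alpha\Psi$ at finitely many points where $\Psi=\psi$, the multipliers not all being zero. The first multiplier is nonzero because $\alpha\cdot\nabla_\alpha\Psi=2\Psi>0$. By Carathéodory's theorem, $m$ points suffice.

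Let $E$ and $\pi$ be the monic polynomials whose zeros are the interior points and the endpoints among them, respectively. Then $r:=\deg E\le m$, and $\pi$ divides $x^2-4$. There are a monic polynomial $B$ and a linear functional $M$ on the polynomials of degree at most $d$ such that
$$
\psi=\Psi+\pi E^2B,\qquad \gamma=\alpha-\nabla_\alpha M(\Psi), \tag{17}
$$
$$
M(\pi Ex^i)=0,\qquad 0\le i\le d-r-\deg\pi. \tag{18}
$$
We call $(r,\pi)$ the *pattern* of this solution.

*Step 3: Elimination.* For a fixed pattern, the complex tuples $\xi=(\alpha,E,B,M)$ satisfying (18) form a vector bundle over an affine space. Its total dimension is
$$
m+r+(d+1-2r-\deg\pi)+(r+\deg\pi)=m+d+1,
$$
which is also the dimension of the space of $(\psi,\gamma)$. For each $\lambda$, (17) defines a map $\xi\mapsto(\psi,\gamma)$. Discard the pattern if there is no $\lambda$ for which this map has dense image. Otherwise the map
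$$
(\lambda,\xi,\beta)\mapsto(\lambda,\psi,\gamma,\beta,T),\qquad T=\beta\cdot\alpha,\quad\beta\in\mathbb C^m,
$$
is generically finite. The closure of its image is an irreducible hypersurface $W=0$.

To bound $\deg W$, restrict $(\lambda,\psi,\gamma,\beta,T)$ to a generic line with parameter $\tau$. Then (17), (18) and $T=\beta\cdot\alpha$ form a square system with finitely many solutions, at least $\deg W$ in number. It has $L\le m+2d+3\le3n$ equations. Each has degree at most $2n$ in $\tau$, at most $2$ in the $m+r$ variables $(\alpha,E)$, and at most $1$ in $(B,M)$. The multihomogeneous Bézout bound on isolated solutions [21] gives
$$
\deg W\le2n\cdot2^{m+r}L\binom{L-1}{m+r}\le6n^2\Big(\frac{3en}{m}\Big)^{2m}\le\kappa^{10}. \tag{19}
$$

*Step 4: Curves.* Fix data $\lambda^0$ as in Step 2. For each retained pattern, take a partial derivative $W_1$ of $W$ with respect to $\lambda$, of least total order, that does not vanish identically at $\lambda=\lambda^0$. We have the identity
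$$
W\big(\lambda,\psi(\lambda,\xi),\gamma(\lambda,\xi),\beta,\beta\cdot\alpha\big)=0.
$$
Its terms of lowest order in $\lambda-\lambda^0$ show that $W_1$ satisfies the same identity at $\lambda=\lambda^0$.

Choose real $(\psi,\gamma)$, with $\psi>0$ on $[-2,2]$, outside the images of the discarded patterns and such that no $W_1(\lambda^0,\psi,\gamma,\cdot,\cdot)$ is the zero polynomial. The good vector $\alpha$ of Step 2 then has a retained pattern, for which
$$
W_1(\lambda^0,\psi,\gamma,\beta,T)=(T-\beta\cdot\alpha)^\nu S(\beta,T),
$$
where $\nu\ge1$ and $S(\beta,\beta\cdot\alpha)\not\equiv0$. Choose a real $\beta$ with $S(\beta,\beta\cdot\alpha)\ne0$. At $T=\beta\cdot\alpha$ we get
$$
\nabla_\beta\,\partial_T^{\nu-1}W_1=-\nu!\,S\,\alpha,
$$
which is good.

Each of these two choices has only to avoid a hypersurface whose degree is bounded in terms of $n$. They can therefore be made from sufficiently large finite grids that do not depend on $\lambda^0$. Running through the maps of Step 1, the patterns, the derivatives and the grid points, we obtain finitely many polynomial vectors $\alpha(\lambda,T)$ of degree at most $\kappa^{10}$. If $p(\lambda)\le d$, one of them is good for some real $T$. The converse holds by Lemma 1.

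This condition has one existential variable $T$ and two universal variables $\operatorname{Re}z$ and $\operatorname{Im}z$, and its polynomials have degree $O(\kappa^{10})$. Quantifier elimination completes the proof. ∎

## V. Main Theorems

All statements in this section hold for every node polynomial $\omega$ as in Section I.

### A. The degree of a criterion

**Theorem 10.** *Let $n\ge12$ and $n/2\le d<n$, and let $\kappa$ be given by (3). Then every local criterion for $p\le d$ has order at least $\kappa^{1/64}$. The least degree $D$ of a criterion satisfies*
$$
\kappa^{1/64}\le D\le\kappa^{c},
$$
*where $c$ is an absolute constant. Moreover, for every $n\ge3$, a local criterion for $p\le n-1$ has order at least $3^{\lfloor(n+1)/4\rfloor}$.*

*Proof.* The upper bound is Proposition 9. The last statement is Proposition 6 with $t=\lfloor(n-1)/2\rfloor$.

For $n\ge12$ we have $h\ge3$ and $h\ge n/5$, so $r_0:=\lfloor h/3\rfloor\ge n/25$. Also $\kappa\le\binom{2n}{m}\le4^n$. If $t\ge r_0$, Proposition 6 gives $\mu\ge3^{n/50}\ge\kappa^{1/64}$.

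If $t<r_0$, then $k\ge2$, and so $t\le(m+1-k)/2<m/2$. Proposition 8 applies with $r=\min\{r_0,\lceil m/2\rceil\}$ and gives
$$
\mu\ge\Big(\frac{h-r}{r}\Big)^r,\qquad
\frac{h-r}{r}\ge\max\Big\{2,\frac{2n}{15m}\Big\}\ge\Big(\frac{2n}{m}\Big)^{1/5}.
$$
Thus $\mu\ge2^{n/25}\ge\kappa^{1/50}$ if $r=r_0$, and $\mu\ge\kappa^{1/10}$ if $r=\lceil m/2\rceil$. ∎

### B. Matrix criteria

**Theorem 11.** *Let $n\ge3$. Consider finitely many real matrices of size at most $N\times N$. Let their entries be quotients of polynomials of degree at most $\delta$ in some analytic coordinate system for the data near white noise. Suppose that their ranks, together with the inertias of the symmetric ones, determine whether $p<n$ for almost all data near white noise. Then*
$$
N^2\delta\ge3^{\lfloor(n+1)/4\rfloor}.
$$
*If instead they determine whether $p\le d$, where $n\ge12$ and $n/2\le d<n$, then $N^2\delta\ge\kappa^{1/64}$.*

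*Proof.* The ranks are constant almost everywhere. By Descartes' rule, the inertia of a symmetric matrix is determined by the signs of the coefficients of its characteristic polynomial. Each coefficient is a quotient of polynomials of degree at most $N^2\delta$. The nonzero numerators and denominators form a local criterion of order $N^2\delta$, and Theorem 10 applies. ∎

There is no restriction on the number of matrices or on how the outcomes are combined, so finite branching procedures are included. Hermitian matrices are covered by their real forms of twice the size. Next we allow a search over parameters.

**Corollary 12.** *Let $n\ge12$ and $n/2\le d<n$. Consider finitely many real matrices of size at most $N\times N$, with entries that are polynomials of degree at most $\delta\ge1$ in $u$ and in $r$ real parameters. Suppose that $p\le d$ if and only if their ranks and inertias satisfy a given condition for some value of the parameters. Then*
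$$
(r+1)\log(2N\delta)\ge c'\,m\log(2n/m)
$$
*for an absolute constant $c'>0$.*

*Proof.* Ranks and inertias are determined by the signs of polynomials of degree at most $N\delta$. Eliminating the parameters gives a criterion of degree $(2N\delta)^{O(r+1)}$. Now use Theorem 10. ∎

Formula (2) is a criterion of this kind with $2n$ parameters, namely $\sigma$ and the first column of $P$. Indeed, CEE expresses $P$ as a polynomial of bounded degree in these parameters and $u$ [7, Section III-C]. Taking $d=n-1$ in Corollary 12, we see that the number of parameters in (2) is optimal up to a factor $O(\log n)$ among such criteria of polynomial size and degree. In this sense the suggestion made in [7] is correct.

The most direct analogue of Kronecker's theorem fails at every size.

**Theorem 13.** *Let $n\ge3$. There is no real symmetric matrix, with entries analytic or meromorphic near white noise, whose number of positive eigenvalues equals $p$ almost everywhere near white noise.*

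*Proof.* Suppose there is one. Its rank is constant almost everywhere, and the product of its nonzero eigenvalues is then, up to sign, a fixed coefficient of the characteristic polynomial. Hence $(-1)^p=\operatorname{sign}G$ almost everywhere for a nonzero analytic $G$. Let $H$ be the lowest homogeneous part of $G$. By Lemma 3,
$$
(-1)^dH\ge0\quad\text{on }\mathcal X_d^0\cap\mathcal Y_{d-1}^0, \tag{20}
$$
where $\mathcal X_n^0:=\mathbb R^n$.

Use the linear coordinates $\eta_i=\lambda(e_i)$, where $e_i=(1-z)^i(1+z)^{n-1-i}$ for $0\le i<n$. A polynomial $q\in\mathbb R_{n-1}[z]$ with $q(0)=1$ and no zeros in $\mathbb D$ is a convex combination of the $e_i$ [22]. This follows by multiplying the corresponding representations of its linear and quadratic factors. If $\deg q\le n-2$, then likewise $(1+z)q$ is a convex combination of $e_0,\dots,e_{n-2}$.

Let $\eta_0,\dots,\eta_{n-2}>0$. Then $\lambda\in\mathcal Y_{n-2}^0$. If $\eta_{n-1}>0$, then also $\lambda\in\mathcal Y_{n-1}^0$. If $\eta_{n-1}<0$, then $\lambda((1-\rho z)^{n-1})=0$ for some $\rho\in(-1,1)$, so $\lambda\in\mathcal X_{n-1}^0$. By (20), $H$ changes sign across an open part of the hyperplane $\eta_{n-1}=0$. Thus $\eta_{n-1}$ divides $H$ to an odd power, and $H$ takes both signs near every point of this hyperplane.

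Now let $d=\lceil n/2\rceil\ge2$ and $\lambda(Q)=\sum_{i=1}^db_iQ(i+1)$, with nonzero $b_i$ chosen so that $\eta_{n-1}=0$. Since $k\le d$, the Vandermonde factorization of the Hankel matrix shows that (4) has full rank. It has the solution $\prod_{i=1}^d(z-i-1)$, so $\lambda\in\mathcal X_d^0$. At level $d-1$ there are at least $d$ equations in $d$ unknowns, so almost all data belong to $\mathcal Y_{d-1}^0$. By (20), $H$ does not take both signs near $\lambda$. This is a contradiction. ∎

### C. A covariance example

Let $\omega=z^4$, so that $n=3$ and $\lambda=(u_3,u_2,u_1)$. For $d=2$, the data (11) are
$$
u_1=-\varepsilon+\varepsilon^2v_2,\qquad u_2=\varepsilon^2v_1,\qquad u_3=\varepsilon+\varepsilon^2v_0,
$$
and (12) becomes
$$
V=v_0+v_2+\min_{|x|<2}\Big\{\frac{2}{\sqrt{4-x^2}}-v_1x\Big\}.
$$
For small $\varepsilon$, a shaping filter of order at most two exists if $V<0$ and does not exist if $V>0$. Already here the minimizer satisfies the sextic equation $4x^2=v_1^2(4-x^2)^3$. For $99$ covariance lags, Theorem 11 gives $N^2\delta\ge3^{25}>8\times10^{11}$.

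## VI. Concluding Remarks

For real scalar interpolation, algebraic criteria for the positive degree exist, but those that decide whether $p<n$ have exponential degree. The obstruction occurs for every choice of nodes and arbitrarily close to white noise. For covariance data it is therefore unrelated to ill-conditioning of the Toeplitz matrix.

Our bounds concern the degree and size of criteria. They do not bound the running time of general numerical algorithms, which can evaluate some functions of high degree quickly. We have not determined the exact exponent in Theorem 10, nor whether the logarithmic gap following Corollary 12 can be closed.

## Appendix

### A. Proof of Lemma 5

Choose a monic polynomial $C^0$ of degree $h$ with double zeros $\xi_1,\dots,\xi_{\lfloor t/2\rfloor}$ in $(-2,2)$ and $k-1$ other simple zeros there. If $t$ is odd, give it also a simple zero at $\xi_0=2$. All terms with index $0$ below are omitted if $t$ is even.

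Fix $C_t,\dots,C_{h-1}$ at their values for $C^0$. Near $C^0$, write $C=E\tilde E$, where the monic factor $E$ of degree $t$ collects the zeros near the $\xi_i$. The factors are coprime, so $E$ depends analytically on $C$. Conversely, the fixed coefficients determine $\tilde E$ from $E$ by polynomial division. Hence the coefficients of $E$ can replace $C_0,\dots,C_{t-1}$ as local coordinates. Put
$$
E=(x-2+\tau^2\eta_0^2)\prod_{i\ge1}\big((x-\xi_i-\tau\rho_i)^2-\tau^2\eta_i^2\big).
$$
For small $\tau\ne0$ and nonzero $\eta_i$, the variables $(\rho,\eta)$ are again local coordinates.

To lift $C$ to $\mathcal C$, take opposite branches of $\sqrt R$ at the two zeros near $\xi_i$, for each $i\ge1$. At these zeros $C'=\pm\tau\eta_i\big((C^0)''(\xi_i)+O(\tau)\big)$. Together they therefore contribute $\beta_i/(\tau\eta_i)+O(1)$ to (15), where $\beta_i\ne0$ is a constant. The zero near $2$ gives a contribution of the same form, because $R$ has a simple pole there. With any fixed branches at the zeros of $\tilde E$, the remaining terms of (15) are $O(1)$.

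Up to factors that tend to nonzero constants, $C(\xi_i)$ equals $\tau^2(\eta_i^2-\rho_i^2)$ for $i\ge1$, and $C(\xi_0)$ equals $\tau^2\eta_0^2$. Choose the functional $\sum_{i\le h}\ell_iC_i$ to be $\tau^{-3}$ times a linear combination of the values $C(\xi_i)$. For any prescribed nonzero constants $\gamma_i$, we can then arrange that
$$
\tau(\phi+\ell_h)=\sum_i\Big(\frac{\beta_i}{\eta_i}+\gamma_i\eta_i^2\Big)-\sum_{i\ge1}\gamma_i\rho_i^2+O(\tau).
$$
The right member is analytic in $(\tau,\rho,\eta)$ near $\tau=0$ when all $\eta_i\ne0$.

At $\tau=0$ its critical points are given by $\rho_i=0$ and $\eta_i^3=\beta_i/(2\gamma_i)$. There are $3^{\lceil t/2\rceil}$ of them. They are nondegenerate, since the Hessian is diagonal with entries $6\gamma_i$ and $-2\gamma_i$. The critical values are $\frac32\sum_i\beta_i/\eta_i$.

Choose the $\gamma_i$ so that $|\beta_i/\eta_i|=2^i$. Distinct cube roots of unity are at distance $\sqrt3$, and $2^i>\sum_{0\le l<i}2^l$, so the critical values are distinct. By the implicit function theorem, the critical points persist, nondegenerate and with distinct values, for small $\tau\ne0$. For such a $\tau$ they then persist under all small changes of $\theta$. ∎

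### B. Proof of Lemma 7

Let $x^0\in[-2,2]^h$ consist of $j-1$ distinct points $\xi_1<\dots<\xi_{j-1}$. Let their multiplicities $\nu_i$ be $r$ repetitions of the pair $1,2$, followed by $h-3r$ ones. We first show that $s(x^0)$ lies on the boundary of $K$.

Let $x\in[-2,2]^h$ be a different multiset with the same $s_1,\dots,s_{j-1}$, and set
$$
\Delta(y):=\#\{i:x_i\le y\}-\#\{i:x_i^0\le y\}.
$$
Then
$$
s_l(x)-s_l(x^0)=-l\int y^{l-1}\Delta(y)\,dy. \tag{21}
$$
So $\Delta$ is orthogonal to all polynomials of degree at most $j-2$. It therefore has at least $j$ runs of alternating sign, zero values being ignored.

From a positive run to the following negative run, $\Delta$ falls by at least two. The closed gap between them thus contains at least two points of $x^0$, counted with multiplicity. These gaps are disjoint, so their number is at most
$$
r+\lfloor(h-3r)/2\rfloor=\lfloor(j-1)/2\rfloor.
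$$
If the last run is positive, the return of $\Delta$ to zero uses a further point of $x^0$ to the right of all the gaps. Adding a fictitious simple point on the far right and counting in the same way, we find that there are at most $\lfloor j/2\rfloor$ positive runs.

These two bounds add up to $j-1$, and they account for every run except an initial negative one. Hence there are exactly $j$ runs, and the first is negative. Integrating $\Delta$ against the monic polynomial with one zero at each sign change shows that $\int y^{j-1}\Delta\,dy$ has sign $(-1)^j$. By (21), $s_j(x^0)$ is an extreme value of $s_j$ for the given $s_1,\dots,s_{j-1}$. Thus $s(x^0)$ is a boundary point.

This holds for an open set of real $\xi$. Consequently one factor $H$ of the product vanishes at
$$
s_l=\sum_{i=1}^{j-1}\nu_i\xi_i^l,\qquad l=1,\dots,j, \tag{22}
$$
for all $\xi\in\mathbb C^{j-1}$.

The first $j-1$ forms in (22) have no common zero except the origin. This is seen by merging equal $\xi_i$ and using the Vandermonde determinant and the positivity of the weights. By Bézout's theorem, for generic $s_1,\dots,s_{j-1}$ these equations have $(j-1)!$ nonsingular solutions, each with distinct coordinates. Up to permutations preserving the weights, the solutions fall into $\binom{j-1}{r}$ classes. Each class defines $s_j$ locally as an analytic function of $s_1,\dots,s_{j-1}$.

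These functions are distinct. Indeed, writing $\prod_i(y-\xi_i)=\sum_{l=1}^j\pi_ly^{l-1}$, we obtain from (22)
$$
\sum_{l=1}^j\frac{\pi_l}{l}\,ds_l=0,\qquad\pi_j=1.
$$
So the gradient of the function determines the set of points $\xi_i$. The sums $s_0=h,s_1,\dots,s_{j-2}$ then determine their weights. Hence, for generic $s_1,\dots,s_{j-1}$, the polynomial $H$ has at least $\binom{j-1}{r}=\binom{h-r}{r}$ distinct zeros in $s_j$. ∎
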